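# Tuning the Penalized Relaxation of Optimal Water Flow Is $\Sigma_2^p$-Hard on a Four-Node Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kekatos schedule water pumps by relaxing the head-loss equations and adding a pressure-drop penalty with a scalar weight. The weight is adjusted until the minimizer is hydraulically feasible. This work shows that the adjustment can be much harder than the scheduling task. The examples use one fixed radial network with a reservoir, a pump, a consumer, and a tank. Given binary-encoded demands and an initial tank level, deciding whether some weight makes the relaxation exact is $\Sigma_2^p$-hard, even on instances whose optimal schedule is found by sorting. Unless the polynomial hierarchy collapses, no polynomial-time method with an NP oracle can always find such a weight when one exists. Over $T$ periods, the exact weights can have $2^{\Omega(T)}$ connected components. The $\Sigma_2^p$-hardness extends to every efficiently computable, strictly increasing convex penalty applied uniformly to the pressure drops. For the original penalty, if a weight that is exact with relative margin $\epsilon$ is known up to a factor of two, a black-box search needs $\Theta(\epsilon^{-1/2})$ solver calls in the worst case.

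**Index Terms.** Optimal water flow, convex relaxation, penalty weight, polynomial hierarchy.

## I. Introduction

Pump scheduling in a water distribution system (WDS) combines on/off decisions with a non-convex head-loss law. Relaxing that law to an inequality turns the optimal water flow (OWF) task into a mixed-integer second-order cone program [1], [2], whose minimizer may violate the physics. Singh and Kekatos [1] therefore add $\lambda$ times the sum of absolute pressure drops to the pumping cost. Their tests recover feasible schedules for ten days of prices, using weights between $0.2$ and $10$ selected day by day. Their exactness guarantees hold for all $\lambda>0$ under the stated conditions, and give no rule for choosing $\lambda$ otherwise. Such a rule would turn the method into an algorithm for every instance on which it can succeed.

Three lines of work bear on this question. The first gives conditions for exactness. With known injections, pressure-drop penalties solve the water and gas flow equations on networks without overlapping cycles [3], [4]. Small inexact examples appear in [1] and [3]. Related penalties are used for optimal power flow [5], where experiments show that they can fail or require fine tuning [6].

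The second line concerns penalties that vanish exactly on the feasible set. There, finding the smallest adequate weight is NP-hard [7], and #P-hard for a sampling model of the solver [8], but a large weight is always adequate. The penalty of [1] also charges genuine friction, so even the existence of an adequate weight is in doubt.

The third line studies optimization with one parameter. Solution paths can have exponentially many pieces [9], [10]. Sweeping one parameter through all Boolean vectors gives NP-hardness for bilevel pricing with a single price [11], and a similar device is used for Lasso tuning in [12]. NP-hardness would not settle the present question, because a user of [1] already has a mixed-integer solver and can call it repeatedly.

This work makes two contributions, both based on the network of Sections II and III. First, Section IV shows that choosing the weight is hard for the second level of the polynomial hierarchy. The reduction combines the sweeping idea with two other known ones: a single storage can encode subset sums [13], and gaps among subset sums are $\Sigma_2^p$-hard to detect [14]. The new element is an exchange that converts a physical schedule into a slightly less penalized non-physical one, unless a particular subset sum is missing. Second, Section V determines, up to a constant factor, how many solver calls are needed when some weight is exact with a margin. Section VI gives a small example in which both small and large weights fail.

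## II. Water Network Modeling

We use the model of [1], with its big-$M$ constraints written as the implications they encode. In period $t=1,\dots,T$, node $m$ has injection $d_m^t$ and pressure $h_m^t\ge\underline h_m$. Edge $(m,n)$ has flow $d_{mn}^t$, and flow is conserved. The components behave as follows.

- A *pipe* obeys
$$h_m^t-h_n^t=c_{mn}\,d_{mn}^t|d_{mn}^t|. \tag{1}$$
- A running *pump* adds a fixed pressure gain, and its flow lies in a given range. An idle pump is bypassed, so its two ends have equal pressure.
- A *reservoir* has $d_m^t\ge0$, and $d_m^t>0$ requires $h_m^t\le\bar h_m$.
- A *tank* of area $A$ has level $\ell^t=\ell^{t-1}-\delta d_m^t/A\in[\underline\ell,\overline\ell]$, where $\delta$ is the period length and $\ell^T=\ell^0$. It fills from the top, so $d_m^t<0$ requires $h_m^t\ge\overline\ell$. It empties from the bottom, so $d_m^t>0$ requires $h_m^t\le\ell^t$.

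All lower bounds use the network $\mathcal W$ of Fig. 1 and Table I.

```
   (1) ---pump---> (2) ---pipe---> (3) <---pipe--- (4)
reservoir        junction        consumer          tank
```

*Fig. 1. The network $\mathcal W$. Arrows on pipes are reference directions.*

*Table I. Parameters of $\mathcal W$.*

| Component | Parameters |
|---|---|
| Reservoir | $\bar h_1=1$ |
| Pump | gain $300$, flow range $[1,8]$ |
| Pipes | $c_{23}=c_{43}=1$ |
| Tank | $A=1$, $\underline\ell=190$, $\overline\ell=293$ |
| Pressure limits | $\underline h_1=0$ and $\underline h_2=\underline h_3=\underline h_4=10$ |

An *instance* on $\mathcal W$ divides a horizon of unit length into $T$ periods, so $\delta=1/T$. The last $K$ periods form the *night*, with demand $a_t=0$ at node 3. The others form the *day*, with $a_t\in[3,11]$. The instance also specifies prices $\pi_t>0$, which absorb the consumption coefficient of the pump, and an initial level
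$$\ell^0=300-\Delta,\qquad \Delta\in[65,100].$$

## III. Problem Formulation

The OWF problem, called (P1) as in [1], minimizes the electricity cost $f$ of the running pumps under the constraints above. The relaxation replaces (1) by
$$\big[d_{mn}^t\ge0,\ h_m^t-h_n^t\ge c_{mn}(d_{mn}^t)^2\big]\ \text{ or }\ \big[d_{mn}^t\le0,\ h_n^t-h_m^t\ge c_{mn}(d_{mn}^t)^2\big]. \tag{2}$$
Over this larger set, the penalized relaxation solves
$$\min\ f+\lambda g,\qquad g:=\sum_{t=1}^T\ \sum_{\text{pipes }(m,n)}\phi\big(|h_m^t-h_n^t|\big). \tag{P3}$$

Reference [1] uses the *linear* penalty $\phi(r)=r$. We call $\phi:[0,\infty)\to\mathbb R$ *admissible* if it is convex and strictly increasing, normalized so that $\phi(0)=0$ and $\phi(1)=1$. Examples are $r^{3/2}$ and $r^2$. An admissible $\phi$ is superadditive and has slope at least one on $[1,\infty)$.

A weight $\lambda>0$ is *exact* if every minimizer of (P3) is feasible for (P1). It is *inexact* if no minimizer is.

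On $\mathcal W$, let $p_t$ be the reservoir injection and $w_t:=a_t-p_t$ the tank injection. Call $\mathbf p$ a *schedule* if
$$p_t\in\{0\}\cup[1,8],\quad p_t\le a_t\text{ by day},\quad p_t\le2\text{ at night},\quad \sum_tp_t=\sum_ta_t. \tag{3}$$
Period $t$ is *shared* if $0<p_t<a_t$, meaning that the pump and the tank both serve the consumer. A schedule is *spurious* if it has a shared period, and *physical* otherwise.

**Lemma 1.** *For an instance on $\mathcal W$, the vectors $\mathbf p$ feasible for (P3) are the schedules, and those feasible for (P1) are the physical schedules. A schedule costs $f=\sum_t\pi_tp_t$. Its least penalty is $G=\sum_tG_t$, where*
$$G_t=\begin{cases}2\phi(p_t^2)&\text{at night},\\ \phi(a_t^2)&\text{in an unshared day period},\\ \phi(300-\ell^t+w_t^2)+\phi(w_t^2)&\text{in a shared period}.\end{cases} \tag{4}$$
*For a physical schedule, all pressures attaining $G$ satisfy (1).*

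*Proof:* Take a feasible point of (P3). By conservation, $p_t$ is the flow on $(1,2)$ and $(2,3)$, and $w_t$ is the flow on $(4,3)$. If $p_t>0$, then $h_1^t\in[0,1]$ while $h_2^t\ge10$. The pump is therefore running, with $p_t\in[1,8]$ and $h_2^t\in[300,301]$.

If $w_t<0$, the tank is filling, so
$$p_t^2+w_t^2\le h_2^t-h_4^t\le301-293=8.$$
This is impossible by day, and it gives $p_t\le2$ at night. Together with $\ell^T=\ell^0$, this proves (3).

Under any schedule, the level is non-increasing by day and rises by at most $2K/T\le2$ at night. Hence $\ell^t\in[\ell^0-2,\ell^0]\subseteq[198,235]$. In a shared period, $h_3^t\le\ell^t-w_t^2$, and so
$$h_2^t-h_3^t\ge300-\ell^t+w_t^2>\Delta\ge p_t^2+1. \tag{5}$$
Thus no pressures make a spurious schedule feasible for (P1).

Conversely, the following pressures extend any schedule to a feasible point of (P3).

| Period | $(h_1^t,h_2^t,h_3^t,h_4^t)$ |
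|---|---|
| Night, $p_t=0$ | $(10,10,10,10)$ |
| Night, $p_t>0$ | $(1,\ 301,\ 301-p_t^2,\ 301-2p_t^2)$ |
| Day, $p_t=a_t$ | $(0,\ 300,\ 300-a_t^2,\ 300-a_t^2)$ |
| Day, $p_t=0$ | $(\ell^t-a_t^2,\ \ell^t-a_t^2,\ \ell^t-a_t^2,\ \ell^t)$ |
| Shared | $(0,\ 300,\ \ell^t-w_t^2,\ \ell^t)$ |

On each pipe, they attain the least drop permitted by (2) and (5). This gives (4). Since $\phi$ is strictly increasing, all pressures attaining $G$ have these same drops. The first four rows satisfy (1). ∎

The schedules form a compact set on which $G$ is lower semicontinuous. Hence (P3) has a minimizer whenever it is feasible. By Lemma 1, a weight is exact precisely when every schedule minimizing $f+\lambda G$ is physical.

## IV. Hardness of Choosing the Weight

Given $\mathbf u,\mathbf v\in\mathbb Z^k$ and $\tau\in\mathbb Z$, call $\mathbf x\in\{0,1\}^k$ a *witness* if
$$\mathbf u^\top\mathbf x+\mathbf v^\top\mathbf y\ne\tau\quad\text{for all }\mathbf y\in\{0,1\}^k.$$
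Deciding whether a witness exists, with the data in binary, is the *generalized subset sum* problem. It is $\Sigma_2^p$-complete [15], [16]. (Equal lengths of $\mathbf u$ and $\mathbf v$ are obtained by padding with zeros.) We order the vectors $\mathbf x$ by the value of $\sum_ix_i2^i$.

The reduction rests on (4). In an unshared day period, the penalty is the same whether the pump or the tank supplies the water. Such periods therefore contribute an arbitrary subset sum of their demands to the tank withdrawal, with no change in their penalty. A period with demand $10$ exceeds the pump capacity and must physically be served by the tank. The relaxation can instead pump $8$ units in that period. It keeps the total withdrawal unchanged if another subset sum is larger by exactly $8$. The next lemma controls when this is possible. Its proof, and all remaining proofs, are in the appendix.

**Lemma 2.** *From $(\mathbf u,\mathbf v,\tau)$, one can compute in polynomial time a number $\eta$ with $1/\eta\in\mathbb N$, and a list of $6k+2$ integer multiples of $\eta$ in $[3,5]$, with the following properties. Let $\mathcal B$ be the set of subset sums of the list.*

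1. *Any $j$ entries have a sum in $[4j-1,4j+1]$.*
2. *There are numbers $s_{\mathbf x}\in\mathcal B\cap[4k-1,4k+1]$, strictly increasing in $\mathbf x$ and each computable in polynomial time, such that*
$$\{s\in\mathcal B:\ s\le4k+2,\ s+8\notin\mathcal B\}=\{s_{\mathbf x}:\ \mathbf x\text{ is a witness}\}.$$

Friction during the night refill is strictly convex in the withdrawal. The weight can therefore steer (P3) toward any chosen $s_{\mathbf x}$, which leads to the main result.

**Theorem 1.** *Fix an admissible $\phi$ that can be evaluated to $n$ bits in time polynomial in $n$ and the length of its argument. From $(\mathbf u,\mathbf v,\tau)$, one can compute in polynomial time a rational instance on $\mathcal W$, with $T=8k+9$, day price $2$, and night price $1$, such that:*

*(a) Problem (P1) is feasible and is solved by sorting the demands.*

*(b) There are weights $\lambda_{\mathbf x}$, strictly decreasing in $\mathbf x$, such that $\lambda_{\mathbf x}$ is exact if $\mathbf x$ is a witness and inexact otherwise.*

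*(c) If there is no witness, every $\lambda>0$ is inexact. For the instance built for the linear penalty, this conclusion holds under every admissible penalty.*

**Corollary 1.** *For $\phi$ as in Theorem 1, the following hold on $\mathcal W$.*

*(i) Deciding whether an instance has an exact weight is $\Sigma_2^p$-hard.*

*(ii) For each $T=8k+9$ with $k\ge1$, some instance has a set of exact weights with at least $2^{(T-17)/8}$ connected components.*

*(iii) Let $\phi$ be linear. If a polynomial-time algorithm with an NP oracle outputs an exact weight whenever one exists, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

An NP oracle is the usual idealization of a mixed-integer solver, so claim (iii) limits tuning schemes even when solver time is free. By Theorem 1(c), the decision problem stays $\Sigma_2^p$-hard if the user may choose the admissible $\phi$ together with $\lambda$.

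These results are consistent with the theorems of [1]. Since $\mathcal W$ is a tree, its pressure-drop equations can always be solved, but the solutions may violate the pressure limits. This is case C2.a.ii of [1]. The violations are substantial: the instances of Theorem 1 have $\Delta\ge91$, so by (5) every spurious schedule misses (1) by more than $27$ pressure units.

The second source of water is essential. Consider a tree with one reservoir and no tank, in which every pipe always carries water. Any slack in (2) can be removed by raising all downstream pressures, which lowers the penalty. Every weight is then exact.

## V. Number of Solver Calls

The instances of Theorem 1 separate physical from spurious schedules by tiny objective differences. This section quantifies the effort needed when the separation is larger. The penalty is linear throughout.

Let $V(\lambda)$ be the optimal value of (P3). Call a feasible point of (P3) *repairable* if changing only its pressures makes it feasible for (P1). By [1, Th. 1], on any WDS a repairable minimizer of (P3) is itself feasible for (P1). A weight has *margin* $\epsilon$ if every non-repairable point has objective greater than $(1+\epsilon)V(\lambda)$. Such a weight is exact.

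A *tuner* is told that $[\Lambda,2\Lambda]$ contains a weight with margin $\epsilon$. It adaptively submits positive weights, inside or outside this interval. Each call returns a complete minimizer of (P3) with its values of $f$ and $g$. Ties are broken by a fixed rule that depends only on the set of minimizers. The tuner learns about the prices only through these answers. It *succeeds* when it receives a point feasible for (P1).

**Theorem 2.** *Let $0<\epsilon\le10^{-3}$.*

*(a) A deterministic tuner succeeds within $2+2/\sqrt\epsilon$ calls on every WDS with non-negative prices for which (P3) attains its minimum.*

*(b) There is a finite family of instances on $\mathcal W$ with $T=7$, differing only in their last two prices, each having a weight with margin $\epsilon$ in $[1/40,1/20]$. Any randomized tuner making at most $n$ calls succeeds with probability at most $1100\,n\sqrt\epsilon$ on one of them.*

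Part (a) adapts the sandwich method for approximating convex functions [17]. Part (b) shows that its rate cannot be improved for OWF. In particular, no tuner achieves the $O(\log(1/\epsilon))$ calls that bisection would suggest.

The family in part (b) has one day period with $a_1=11$, six night periods, and prices
$$\boldsymbol\pi=(2,1,1,1,1,\rho-\xi,\rho+\xi),\qquad \xi\ge0,\quad\rho-\xi>2. \tag{6}$$
Write $\mu:=1/\lambda$. Let $J_{\rm ph}(\mu)$ and $J_{\rm sp}(\mu)$ be the minima of $\mu f+G$ over physical and spurious schedules, respectively. Set $\mu_-:=20+\frac17$, $\mu_+:=40+\frac17$, and
$$D(\mu):=162-\Delta+(3\rho-14)\mu+\tfrac1{10}\big(\mu-\tfrac17\big)^2-\tfrac14\xi^2\mu^2. \tag{7}$$

**Lemma 3.** *For the instance (6), suppose $D(\mu_-)>0$ and $D(\mu_+)>0$.*

*(i) For every $\mu>0$, the schedules attaining $J_{\rm sp}$ have $p_6=p_7=0$. Neither they nor their costs depend on $(\rho,\xi)$.*

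*(ii) For $\mu\in[\mu_-,\mu_+]$, we have $J_{\rm sp}=22\mu+\Delta-\frac1{10}(\mu-\frac17)^2$ and $J_{\rm ph}-J_{\rm sp}\ge D(\mu)$. The latter is an equality if $\xi\mu\le2$.*

*(iii) For $\mu\notin[\mu_-,\mu_+]$, the weight $1/\mu$ is inexact.*

## VI. Numerical Example

Take $\ell^0=227$, demands $(11,0,0,0,0,0,0)$, and prices $(60,30,30,30,30,80,80)$. This is instance (6) with $\Delta=73$, $\rho=8/3$, and $\xi=0$, with prices scaled by $30$. Hence $\mu=30/\lambda$ and
$$D(\mu)=\tfrac1{10}\big(\mu-\tfrac{211}7\big)^2-\tfrac{13}7.$$
By Lemma 3, the exact weights form one open interval, approximately $(0.871,1.161)$. Table II follows from the formulas in the proof of that lemma; no solver was run.

*Table II. Minimizers of (P3) for the seven-period example.*

| $\lambda$ | $0.1$ | $0.8$ | $1$ | $1.25$ | $10$ |
|---|---|---|---|---|---|
| $p_1$ | $3$ | $3.53$ | $0$ | $6.23$ | $8$ |
| Cost $f$ | $420$ | $435.9$ | $480$ | $516.9$ | $570$ |
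| Violation of (1) | $129.1$ | $117.4$ | $0$ | $57.7$ | $18.4$ |

The weight $\lambda=1$ returns an optimal OWF schedule. Raising it to $1.25$ gives a schedule that is both more expensive and infeasible.

## VII. Conclusions

The penalized relaxation of [1] cannot be completed by an efficient general rule for its weight, unless the polynomial hierarchy collapses. The obstruction occurs on a four-node path, and the decision problem remains hard under other convex pressure-drop penalties. With margin $\epsilon$, the worst-case black-box effort is $\Theta(\epsilon^{-1/2})$ solver calls.

The results have three limitations. Theorem 1 uses demands with polynomially many digits, so it does not establish hardness in the strong sense, and membership in $\Sigma_2^p$ is not claimed. The constants in Theorem 2 are far apart, so that result is sharp only in its order. Finally, the bounds concern a single weight shared by all pipes and periods. Whether separate weights can be chosen efficiently remains open.

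## Appendix

*Proof of Lemma 2:* Let $\mathbf e_0,\dots,\mathbf e_{k+1}$ be the standard basis of $\mathbb Z^{k+2}$. Form a list of $6k+2$ vectors:

- two *selectors* $\pm\mathbf e_i$ for each $i=1,\dots,k$;
- four *testers* $(2\alpha-1)\mathbf e_i+(\alpha u_i+\gamma v_i)\mathbf e_0+\mathbf e_{k+1}$ for each $i$, indexed by $\alpha,\gamma\in\{0,1\}$;
- one *filler* $\mathbf e_{k+1}$;
- one *anchor* $-\tau\mathbf e_0-(k+1)\mathbf e_{k+1}$.

Let $\mathbf z_{\mathbf x}:=\sum_{i=1}^k(2x_i-1)\mathbf e_i$, a sum of $k$ selectors. We claim that $\mathbf z_{\mathbf x}$ is a sum of exactly $k+2$ list entries if and only if $\mathbf x$ is not a witness.

If $\mathbf u^\top\mathbf x+\mathbf v^\top\mathbf y=\tau$, take the filler, the anchor, and for each $i$ the tester with $(\alpha,\gamma)=(x_i,y_i)$.

Conversely, suppose $k+2$ entries sum to $\mathbf z_{\mathbf x}$. Without the anchor, coordinate $k+1$ would force all of them to be selectors. There would then be exactly one for each $i$, and only $k$ in total. So the anchor is present, and coordinate $k+1$ forces the other $k+1$ entries to be testers or the filler. Coordinate $i$ is odd, so an odd number of testers have index $i$. With at most $k+1$ testers in total, there is exactly one for each $i$, and it has $\alpha=x_i$. Taking its $\gamma$ as $y_i$, coordinate $0$ gives $\mathbf u^\top\mathbf x+\mathbf v^\top\mathbf y=\tau$. This proves the claim.

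Let $R$ be one plus the sum of the $\ell_1$-norms of all entries, and put $b(\mathbf z):=\sum_jz_jR^j$. Two sublist sums differ by a vector of $\ell_1$-norm less than $R$. If that vector is nonzero, its highest nonzero coordinate dominates in $b$. Hence $b$ is injective on sublist sums.

Let $1/\eta$ be the sum of $|b(\mathbf z)|$ over the list, and replace each entry $\mathbf z$ by the number $4+\eta b(\mathbf z)$. These numbers are multiples of $\eta$ in $[3,5]$, and Property 1 holds. The sums of two sublists $S'$ and $S$ differ by $4(|S'|-|S|)$ plus a term in $[-1,1]$. The difference is therefore $8$ if and only if $|S'|=|S|+2$ and the two vector sums agree.

Set $s_{\mathbf x}:=4k+\eta b(\mathbf z_{\mathbf x})$, which is strictly increasing in $\mathbf x$. Let $S$ have sum $s\le4k+2$, so that $|S|\le k$. If $S$ contains neither selector of some index $i$, adding both shows that $s+8\in\mathcal B$. Otherwise $S$ consists of one selector for each $i$, and $s=s_{\mathbf x}$ for some $\mathbf x$. By the claim, $s_{\mathbf x}+8\notin\mathcal B$ exactly when $\mathbf x$ is a witness. ∎

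*Proof of Theorem 1:* Let $a_1=10$, let $a_2,\dots,a_{6k+3}$ be the list of Lemma 2, and append $K=2k+6$ night periods. Choose a rational $\Delta\in[91,96]$ such that
$$\beta:=\phi(100)-\phi(4)-\phi\big(\Delta+\tfrac2T+4\big)\quad\text{satisfies}\quad0<\beta<\frac{\eta^2}{2K}. \tag{8}$$
To see that this is possible, note that $\beta<0$ at $\Delta=96$. At $\Delta=91$, superadditivity and $T\ge17$ give $\beta\ge\phi(96)-\phi(95.2)\ge0.8$. Since $\beta$ is decreasing and Lipschitz in $\Delta$, bisection finds a suitable value in polynomial time.

For a schedule, let $W$ be the sum of $w_t$ over the day. It equals the sum of $p_t$ over the night, so
$$W\le2K=4k+12,\qquad f=2\sum_ta_t-W.$$
A physical schedule has $p_1=0$, because $a_1>8$. It therefore has $W=10+s$, where $s\in\mathcal B$ is the total demand served by the tank after period 1, and $s\le4k+2$.

*Part (a).* By Property 1, the bound $s\le4k+2$ allows at most $k$ list entries. The $k$ largest give $W\in[4k+9,4k+11]$, and the night flows $W/K\in[1,2]$ complete an optimal physical schedule.

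*The exchange.* Suppose a physical schedule has $s+8\in\mathcal B$. Set $p_1=8$, serve a sublist of sum $s+8$ from the tank, serve the remaining day periods from the pump, and keep the night flows. The withdrawal is $2+(s+8)=W$, so $f$ is unchanged. By (4), only $G_1$ changes. Since now $300-\ell^1=\Delta+2/T$ and $w_1=2$, it decreases by $\beta$. The physical schedule is thus not a minimizer for any $\lambda>0$.

*Part (c).* If there is no witness, Lemma 2 shows that the exchange applies to every physical schedule. For the linear penalty, (8) gives $\Delta+2/T+8<100$. Every admissible $\psi$ then satisfies
$$\psi\big(\Delta+\tfrac2T+4\big)+\psi(4)\le\psi\big(\Delta+\tfrac2T+8\big)<\psi(100),$$
so the same exchange is a strict improvement under $\psi$.

*Part (b).* Let $W_{\mathbf x}:=10+s_{\mathbf x}$ and $q:=W_{\mathbf x}/K\in[1,2]$. Let $\sigma\ge1$ be the right derivative of $\phi$ at $q^2$, and define
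$$\lambda_{\mathbf x}:=\frac1{4\sigma q}.$$
As $\mathbf x$ increases, $q$ increases strictly and $\sigma$ does not decrease. Hence $\lambda_{\mathbf x}$ decreases strictly.

Let $\mathbf p^{\mathbf x}$ be a physical schedule with $s=s_{\mathbf x}$ and all night flows equal to $q$. For every $p\ge0$, convexity gives
$$\phi(p^2)\ge\phi(q^2)+\sigma(p^2-q^2)\ge\phi(q^2)+2\sigma q(p-q)+(p-q)^2.$$
Summing over the night and applying the Cauchy–Schwarz inequality, every schedule satisfies
$$\sum_{\text{night}}G_t\ge2K\phi(q^2)+\frac{W-W_{\mathbf x}}{\lambda_{\mathbf x}}+\frac2K(W-W_{\mathbf x})^2.$$
Put $J:=f/\lambda_{\mathbf x}+G$ and $E_t:=G_t-\phi(a_t^2)$. The terms linear in $W$ cancel, leaving
$$J(\mathbf p)-J(\mathbf p^{\mathbf x})\ge\sum_{\text{day}}E_t+\frac2K(W-W_{\mathbf x})^2. \tag{9}$$
The terms $E_t$ are bounded using (4):

- An unshared day period has $E_t=0$.
- A shared period $t\ge2$ has $E_t\ge\phi(91)-\phi(25)\ge66$.
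- If period 1 is shared, then $w_1=2+r$ with $r\ge0$, and $E_1\ge-\beta+\phi(w_1^2)-\phi(4)\ge4r-\beta$.

Suppose $\mathbf x$ is not a witness. By (9), $\mathbf p^{\mathbf x}$ is best among physical schedules. The exchange improves it strictly, so $\lambda_{\mathbf x}$ is inexact.

Suppose $\mathbf x$ is a witness, and let $\mathbf p$ be spurious. If some period $t\ge2$ is shared, the right side of (9) is at least $66-\beta>0$. Otherwise only period 1 is shared, and
$$W-W_{\mathbf x}=r+s'-(s_{\mathbf x}+8)\quad\text{for some }s'\in\mathcal B.$$
Here $s'$ and $s_{\mathbf x}+8$ are distinct multiples of $\eta$. If $r\ge\eta/2$, the right side of (9) is at least $2\eta-\beta>0$. If $r<\eta/2$, then $|W-W_{\mathbf x}|>\eta/2$, and it is at least $\eta^2/(2K)-\beta>0$. Every spurious schedule is thus worse than $\mathbf p^{\mathbf x}$, so $\lambda_{\mathbf x}$ is exact. ∎

*Proof of Corollary 1:* Claim (i) follows from Theorem 1(b) and (c).

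For (ii), take $\mathbf u=(1,0,\dots,0)$, $\mathbf v=\mathbf 0$, and $\tau=0$. The witnesses are the vectors with $x_1=1$. The $2^k$ ordered weights $\lambda_{\mathbf x}$ then alternate between inexact and exact, which gives at least $2^{k-1}$ components.

For (iii), run the algorithm on the instance of Theorem 1. If a witness exists, it returns an exact $\lambda$. A minimizer at $\lambda$ is physical and admits no exchange, so it has $s=s_{\mathbf x}$ for a witness $\mathbf x$. Equalizing its night flows does not raise the objective, so $\mathbf p^{\mathbf x}$ is also a minimizer.

For any $\mathbf x'$, the objective of $\mathbf p^{\mathbf x'}$ equals $2\lambda W_{\mathbf x'}^2/K-W_{\mathbf x'}$ plus a constant. Hence $W_{\mathbf x}$ is nearest to $K/(4\lambda)$ among all $W_{\mathbf x'}$. Binary search finds the at most two nearest candidates, and one NP query per candidate tests whether it is a witness. Accepting only a verified witness places generalized subset sum in $\mathrm P^{\mathrm{NP}}$. Thus $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the hierarchy collapses. ∎

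*Proof of Lemma 3:* Write $P:=p_2+\dots+p_5\le8$, $Z:=p_6+p_7\le4$, and $\nu:=\mu-\frac17$. Every night flow satisfies $p_t^2\ge p_t$.

*Part (i).* A spurious schedule has $w:=w_1=P+Z\in[3,10]$, with
$$G=\Delta+\frac w7+2w^2+2\sum_{t\ge2}p_t^2,\qquad f\ge22-P.$$
The last inequality is strict exactly when $Z>0$. Suppose $Z>0$. If $P\ge3$, setting $p_6=p_7=0$ and $p_1=11-P$ lowers both $f$ and $G$. If $P<3$, use $(8,1,1,1,0,0,0)$ instead. It has $f=19<22-P$, and its penalty is no larger, because $w\ge3$ and $\sum_{t\ge2}p_t^2\ge w$. Hence the best spurious schedules have $Z=0$.

*Part (ii).* For a spurious schedule with $Z=0$, the night penalty is at least $w^2/2$. Therefore
$$\mu f+G\ge22\mu+\Delta-\nu w+\tfrac52w^2\ge22\mu+\Delta-\frac{\nu^2}{10}.$$
For $\nu\in[20,40]$, equality is attained by $w=\nu/5$ and $p_2=\dots=p_5=w/4$.

A physical schedule has $p_1=0$ and $P+Z=11$, so $Z\in[3,4]$. With $r:=(p_6-p_7)/2$,
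$$\mu f+G\ge\mu(11-Z+\rho Z-2\xi r)+121+\tfrac12(11-Z)^2+Z^2+4r^2.$$
The derivative of the right side in $Z$ is $\mu(\rho-1)+3Z-11$, which is positive. Setting $Z=3$ and minimizing over $r$ gives
$$J_{\rm ph}\ge\mu(8+3\rho)+162-\tfrac14\xi^2\mu^2.$$
If $\xi\mu\le2$, the schedule $(0,2,2,2,2,\frac32+r,\frac32-r)$ with $r=\xi\mu/4$ attains this bound. Subtracting $J_{\rm sp}$ yields (7).

*Part (iii).* At $\mu_+$, the spurious schedule above with $w=8$ strictly beats every physical schedule. It has $f=14$, while physical schedules have $f\ge11+Z\ge14$. It therefore also wins for all $\mu>\mu_+$.

At $\mu_-$, the spurious schedule with $w=4$ strictly beats every physical schedule. It has $G=\Delta+40+\frac47<141$, while physical schedules have $G\ge121+22=143$. It therefore also wins for all $0<\mu<\mu_-$. ∎

*Proof of Theorem 2: Part (a).* The function $V$ is concave and non-decreasing, and the penalty of a minimizer is non-increasing in $\lambda$. Suppose calls at $\lambda_1<\lambda_2$ in $[\Lambda,2\Lambda]$ both fail, with penalties $g_1\ge g_2$. By [1, Th. 1], neither returned point is repairable.

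At $\lambda=(1-s)\lambda_1+s\lambda_2$ with $s\in[0,1]$, average the objectives of these two points with coefficients $1-s$ and $s$. The result is
$$(1-s)V(\lambda_1)+sV(\lambda_2)+s(1-s)(\lambda_2-\lambda_1)(g_1-g_2)\le V(\lambda)+\tfrac14(\lambda_2-\lambda_1)(g_1-g_2).$$
Hence $[\lambda_1,\lambda_2]$ contains no weight with margin $\epsilon$ if
$$(\lambda_2-\lambda_1)(g_1-g_2)\le4\epsilon V(\Lambda). \tag{10}$$

The tuner first calls $\Lambda$ and $2\Lambda$. It then discards every interval satisfying (10) and bisects every other interval with one further call.

At depth $j$, there are at most $2^j$ intervals, each of length $2^{-j}\Lambda$. Their penalty decrements sum to at most $V(\Lambda)/\Lambda$, since $f\ge0$. So at most $\min\{2^j,\ 2^{-j}/(4\epsilon)\}$ of them are bisected. Splitting the sum over $j$ at $2^j=1/(2\sqrt\epsilon)$ gives two geometric series with total at most $2/\sqrt\epsilon$. An interval containing the promised weight is never discarded, so one of these calls succeeds.

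*Part (b).* Let $\theta:=700\epsilon\le0.7$ and $\Delta:=72+\theta+\frac1{490}$. For $\zeta\in[30,30.16]$, define the prices (6) by
$$3\rho=14+\frac1{35}-\frac{180}\zeta,\qquad\frac{\xi^2}4=\frac1{10}-\frac{90}{\zeta^2}.$$
Then $\xi^2\zeta^2=0.4\zeta^2-360\in[0,4]$ and $\rho>8/3$, so $\rho-\xi>2$. Substitution in (7) gives
$$D(\mu)=90\Big(1-\frac\mu\zeta\Big)^2-\theta,$$
which exceeds $8$ at $\mu_\pm$. Lemma 3 therefore applies.

At $\mu=\zeta$, Lemma 3(ii) gives $J_{\rm sp}<700$ and
$$J_{\rm sp}=J_{\rm ph}+700\epsilon>(1+\epsilon)J_{\rm ph}.$$
Thus the weight $1/\zeta\in[1/40,1/20]$ has margin $\epsilon$.

If $|\mu-\zeta|\ge85\sqrt\epsilon$, then $D(\mu)>0$. By Lemma 3, a call at such a $\mu$ fails and returns a best spurious point, and this answer does not depend on $\zeta$. Choose values of $\zeta$ in $[30,30.16]$ spaced $170\sqrt\epsilon$ apart, starting at $30$. This gives
$$N\ge\frac{0.16}{170\sqrt\epsilon}>\frac1{1100\sqrt\epsilon}$$
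instances with disjoint windows $|\mu-\zeta|<85\sqrt\epsilon$.

Fix the random choices of the tuner, and run it for $n$ calls on the common spurious answers. Its calls meet at most $n$ windows. On every other instance, it receives exactly these answers and fails. Averaging over the random choices, some instance has success probability at most $n/N\le1100\,n\sqrt\epsilon$. ∎

## References

[1] M. K. Singh and V. Kekatos, "Optimal scheduling of water distribution systems," *IEEE Trans. Control Netw. Syst.*; arXiv:1806.07988.

[2] D. Fooladivanda and J. A. Taylor, "Energy-optimal pump scheduling and water flow," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[3] M. K. Singh and V. Kekatos, "On the flow problem in water distribution networks: Uniqueness and solvers," arXiv:1901.03676.

[4] M. K. Singh and V. Kekatos, "Natural gas flow solvers using convex relaxation," arXiv:1906.01711.

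[5] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Syst.*, vol. 30, 2015.

[6] A. Venzke, S. Chatzivasileiadis, and D. K. Molzahn, "Inexact convex relaxations for AC optimal power flow: Towards AC feasibility," arXiv:1902.04815.

[7] E. Alessandroni, S. Ramos-Calderer, I. Roth, E. Traversi, and L. Aolita, "Alleviating the quantum Big-M problem," arXiv:2307.10379.

[8] E. Alessandroni *et al.*, "Scalable determination of penalization weights for constrained optimizations on approximate solvers," arXiv:2604.02416.

[9] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Program.*, vol. 26, 1983.

[10] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[11] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126.

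[12] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887.

[13] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan, "Deterministic production planning: Algorithms and complexity," *Management Sci.*, vol. 26, 1980.

[14] C. E. J. Eggermont and G. J. Woeginger, "Motion planning with pulley, rope, and baskets," *Theory Comput. Syst.*, vol. 53, 2013.

[15] P. Berman, M. Karpinski, L. L. Larmore, W. Plandowski, and W. Rytter, "On the complexity of pattern matching for highly compressed two-dimensional texts," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[16] M. Schaefer and C. Umans, "Completeness in the polynomial-time hierarchy: A compendium," *SIGACT News*, vol. 33, 2002.

[17] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.
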